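# Decentralized Targeted Brute-Force Attacks: A Short Entropy Proof of the Guessing Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several adversaries, each holding a noisy copy of a password, can attack it at the same time without communicating. For i.i.d. passwords and memoryless side-information over finite alphabets, Salamatian, Huleihel, Beirami, Cohen and Médard gave a single-letter formula for the exponent of the moments of the time to the first success.

We give a short proof of this formula that does not use the method of types. Both bounds come from one change-of-measure identity and from comparing the password with a decoy that is guessed no later than it. The upper bound holds at every length with no error term. The proof covers every source and channel when ties are broken lexicographically, and every tie-breaking rule unless all posteriors are uniform on their supports. In that exceptional case the formula can be false for some rules, and we determine exactly when it holds for all of them.

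## I. Introduction

A brute-force attacker tries candidate passwords until one is accepted, so the number of trials is a natural measure of the cost of the attack. Suppose that Alice draws a password $\mathbf X$ of length $n$, and that each of $m$ agents sees its own noisy version of it, perhaps a related password leaked from another account. In a decentralized attack, each agent works through the candidates in decreasing order of its own posterior probability. The system falls when the first agent reaches $\mathbf X$. The main result of Salamatian *et al.* [1, Theorem 3] is a formula for the exponential growth rate of the moments of this time.

In this paper, we prove the formula without working out where any particular sequence stands in a list. We use instead a *decoy*, a random sequence that an agent guesses no later than the password. For the upper bound, the decoy is uniform among the guesses made, so that the expected logarithm of the guesswork is exactly a conditional entropy. For the lower bound, the decoy is i.i.d., and the law of large numbers places it ahead of the password.

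**Related Work:** The study of guesswork began with Massey [2], and Arikan [3] found the exponent of its moments. Large-deviation treatments appear in [5], [6]. The multi-agent problem was introduced in [7] for the binary erasure and binary symmetric channels, and [1] contains the only proof for general channels that we know. Positions in a list are analyzed through types in work on mismatched guessing [8], [9]. Recently, Girish, Motter and Telatar [10] gave a short type-counting derivation of the tail exponents for a single agent, assuming that each posterior has a unique maximizer. Optimizations over pairs of distributions ordered by likelihood, like (3) below, occur in [9], [10].

Our tools are standard. Identity (5) is the Gibbs, or Donsker–Varadhan, variational formula; see [11], and [12] for its use with exponential moments. Arikan and Merhav [4] bounded guessing moments from below by a change of measure, and the list in Lemma 2 is also theirs. Single-letterizing a changed measure is the method of Csiszár [13] and of Tyagi and Watanabe [14]. What we add is the decoy argument that joins these tools, and the treatment of ties.

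**Main Contributions:** The proof of Theorem 1 needs only the nonnegativity of divergence, elementary entropy inequalities and the weak law of large numbers. In [1], ties may be broken arbitrarily. We prove the formula under that convention for every source, channel, number of agents and moment for which it is true. In the remaining cases, we prove it for lexicographic ties and exhibit another rule for which it fails.

**Previous Proof:** The argument in [1] writes the first moment as a sum of tail probabilities and expands each tail over conditional types. It then locates each type in the list by a lemma on the reverse channel [1, Lemma 5], and regroups the positions by empirical entropy. Ours differs as follows.

- It has no tail sum, no type-class estimate, no counterpart of that lemma, and no passage from types to general distributions.
- It treats all moments $\rho\ge0$ at once, and allows zeros in the source and the channel.
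- Its upper bound holds for each $n$, with no polynomial factor.

## II. Notation and Background

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, with $|\mathcal X|\ge2$. Bold letters denote sequences of length $n$. We take $\log$ and $\exp$ to base $|\mathcal X|$, the normalization that matches the range $\alpha\in[0,1]$ in [1, Theorem 3]. In another base, that range becomes $[0,\log|\mathcal X|]$. A subscript on an entropy or expectation names the underlying distribution.

Fix a source $P_X$ and a channel $P_{Y|X}$. Let $\mathcal S$ be the support of $P_{XY}$, and let $\mathcal S_y=\{x:(x,y)\in\mathcal S\}$. We call the model *flat* if $P_{X|Y}(\cdot|y)$ is uniform on $\mathcal S_y$ whenever $P_Y(y)>0$. Define
$$
\ell(x,y)=-\log P_{X|Y}(x|y),\qquad \ell(\mathbf x,\mathbf y)=\sum_{t=1}^n\ell(x_t,y_t).
$$
For a joint distribution $Q$, write
$$
\ell(Q)=\mathbb E_Q[\ell(X,Y)]=D(Q_{X|Y}\|P_{X|Y}|Q_Y)+H_Q(X|Y).\tag{1}
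$$

**Guesswork with side-information:** A guessing function $G$ assigns to each $\mathbf y$ a one-to-one map $G(\cdot|\mathbf y)$ from $\mathcal X^n$ to the positive integers, giving the position of each candidate. It is *optimal* if it fills the positions $1,2,\dots,|\mathcal X|^n$ in nondecreasing order of $\ell(\cdot,\mathbf y)$. An optimal guessing function is thus determined up to ties.

## III. Uncoordinated Brute-Force Attack

Fix $m\ge1$ and $\rho\ge0$. The password $\mathbf X$ is i.i.d. from $P_X$. Given $\mathbf X$, the observations $\mathbf Y_{(1)},\dots,\mathbf Y_{(m)}$ are independent outputs of the memoryless channel $P_{Y|X}$. Let $\pi$ be the law of $\mathbf W=(\mathbf X,\mathbf Y_{(1)},\dots,\mathbf Y_{(m)})$. Agent $i$ uses a guessing function $G_i$, and we set
$$
R_i=G_i(\mathbf X|\mathbf Y_{(i)}),\qquad M_n=\mathbb E_\pi\Big[\min_{i}R_i^{\rho}\Big].
$$

### A. Decentralized Mechanism

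Let
$$
C(Q)=D(Q_X\|P_X)+mD(Q_{Y|X}\|P_{Y|X}|Q_X).
$$
The exponent given in [1, Theorem 3] is
$$
\Phi=\sup_{\alpha\in[0,1]}\ \ \sup_{Q:\ Q_{X|Y}\notin\mathcal Q(\alpha,Q_Y)}\big\{\rho\alpha-C(Q)\big\}.\tag{2}
$$
In the notation (1), the set $\mathcal Q(\alpha,Q_Y)$ consists of those $Q_{X|Y}$ for which
$$
\ell(Q)<\min\{\ell(V):\ V_Y=Q_Y,\ H_V(X|Y)\ge\alpha\}.
$$

Only distributions $Q$ on $\mathcal S$ matter in (2), since $C(Q)=\infty$ otherwise. Call a pair $(Q,V)$ of distributions on $\mathcal S$ *admissible* if $V_Y=Q_Y$ and $\ell(V)\le\ell(Q)$. The constraint in (2) says that some admissible pair $(Q,V)$ has $H_V(X|Y)\ge\alpha$. Taking $\alpha$ as large as possible gives
$$
\Phi=\max_{(Q,V)\text{ admissible}}F(Q,V),\qquad F(Q,V)=\rho H_V(X|Y)-C(Q).\tag{3}
$$
The maximum exists because $F$ is continuous on pairs of distributions on $\mathcal S$. We also write $\Phi_0=\max_QF(Q,Q)\le\Phi$.

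**Theorem 1.** *Suppose that every agent uses an optimal guessing function. Then $\frac1n\log M_n\le\Phi$ for every $n$. Moreover,*
$$
\lim_{n\to\infty}\frac1n\log M_n=\Phi\tag{4}
$$
*in each of the following cases:*

- *(a) the model is not flat, and ties are broken arbitrarily;*
- *(b) $\Phi=\Phi_0$, and ties are broken arbitrarily;*
- *(c) the model is flat, and ties are broken lexicographically.*

By (a) and (c), the formula holds for every source and channel under lexicographic ties. Proposition 1 below shows that outside (a) and (b), some tie-breaking rule violates it.

*Proof of Theorem 1.* Let $\mu^*=\pi\cdot\min_iR_i^\rho/M_n$, which is a probability distribution. For any law $\mu\ll\pi$ of $\mathbf W$, expanding $D(\mu\|\mu^*)$ gives
$$
\log M_n=\rho\,\mathbb E_\mu\Big[\min_i\log R_i\Big]-D(\mu\|\pi)+D(\mu\|\mu^*).\tag{5}
$$
The last term is nonnegative, and it vanishes for $\mu=\mu^*$.

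**Upper bound.** Draw $\mathbf W$ from $\mu^*$. Independently draw a uniform agent $I$, and put $\mathbf Y=\mathbf Y_{(I)}$. Given these, let the decoy $\mathbf X'$ be uniform among the first $R_I$ guesses of agent $I$. Finally, let $T$ be a uniform position in $\{1,\dots,n\}$, independent of everything else. Let $Q$ be the law of $(X_T,Y_T)$, and $V$ the law of $(X'_T,Y_T)$.

The list is optimal, so $\ell(\mathbf X',\mathbf Y)\le\ell(\mathbf X,\mathbf Y)<\infty$. Taking expectations shows that $(Q,V)$ is admissible. Since entropy is subadditive and conditioning reduces it,
$$
\mathbb E\Big[\min_i\log R_i\Big]\le\mathbb E[\log R_I]=H(\mathbf X'|\mathbf W,I)\le\sum_tH(X'_t|Y_t)\le nH_V(X|Y).\tag{6}
$$
For the same reasons,
$$
H(\mathbf W)\le\sum_tH(X_t)+\sum_{i,t}H(Y_{(i),t}|X_t)\le n\big[H_Q(X)+mH_Q(Y|X)\big].
$$
The product form of $\pi$ gives
$$
-\mathbb E[\log\pi(\mathbf W)]=-n\,\mathbb E_Q\big[\log P_X(X)+m\log P_{Y|X}(Y|X)\big].
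$$
Subtracting the entropy bound from this equality, we get
$$
D(\mu^*\|\pi)\ge nC(Q).\tag{7}
$$
By (5)–(7), $\log M_n\le nF(Q,V)\le n\Phi$.

**Lower bound.** Fix an admissible pair $(Q,V)$. Let $\mu$ be the law of $\mathbf W$ when the source is $Q_X$ and the channel is $Q_{Y|X}$, so that $D(\mu\|\pi)=nC(Q)$. For each agent $i$, obtain a decoy $\mathbf X'_{(i)}$ by passing $\mathbf Y_{(i)}$ through the memoryless channel $V_{X|Y}$. Then $(\mathbf X,\mathbf Y_{(i)})$ is i.i.d. from $Q$, and $(\mathbf X'_{(i)},\mathbf Y_{(i)})$ is i.i.d. from $V$.

Suppose first that $\ell(V)<\ell(Q)$, and let $h<H_V(X|Y)$. With probability tending to one,
$$
R_i\ \ge\ G_i(\mathbf X'_{(i)}|\mathbf Y_{(i)})\ >\ \exp(nh)\qquad\text{for all } i=1,\dots,m.\tag{8}
$$
The first inequality follows from the law of large numbers applied to $\ell$. The second is the usual strong converse of source coding, proved as Lemma 1 in the Appendix. Since $\log R_i\ge0$ always, inserting (8) in (5) and letting $h\uparrow H_V(X|Y)$ gives
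$$
\liminf_{n\to\infty}\frac1n\log M_n\ge F(Q,V).\tag{9}
$$
It remains to obtain (9) for a maximizing pair, which may have $\ell(V)=\ell(Q)$.

*Case (a).* There are $(a,b),(a',b)\in\mathcal S$ with $\ell(a',b)<\ell(a,b)$. Mix $Q$ with the point mass at $(a,b)$, and $V$ with the point mass at $(a',b)$, both with weight $\eta>0$. The new pair is admissible with strict inequality. Apply (9) to it and let $\eta\to0$.

*Case (b).* Choose a maximizing pair with $V=Q$, and use $\mathbf X$ itself as every decoy. Then (8) and (9) hold as before, and indeed for arbitrary guessing functions.

*Case (c).* If no $\mathcal S_y$ has two elements, then $V=Q$ and (b) applies. Otherwise, pick $(a,b),(a',b)\in\mathcal S$ with $a'$ before $a$ in the alphabet. In the construction above, fix the first letter of the password to $a$, of every observation to $b$, and of every decoy to $a'$. This changes $D(\mu\|\pi)$ by a constant. By flatness each decoy ties with the password, so it is guessed earlier. Lemma 1, applied to the other $n-1$ letters, now gives (8), and hence (9). ∎

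### B. Ties in Flat Models

In a flat model, all candidates compatible with an observation are tied, so the tie-breaking rule decides their entire order. We now show that the conditions in Theorem 1 cannot be dropped. Nothing in this subsection is needed for the proof above. For $x$ with $P_X(x)>0$, let
$$
Z(x)=\sum_yP_{Y|X}(y|x)\,|\mathcal S_y|^{\rho/m},\qquad\text{and let}\qquad K=\sum_xP_X(x)Z(x)^m.
$$
For $\rho=0$ we have $\Phi=\Phi_0=0$, so only $\rho>0$ is of interest.

**Proposition 1.** *Let the model be flat and $\rho>0$. Then $\Phi=\log K$, and the following are equivalent:*

- *(i) (4) holds for every tie-breaking rule;*
- *(ii) $\Phi=\Phi_0$;*
- *(iii) $Z(x)^{m-1}$ is constant on each set $\mathcal S_y$.*

*Proof.* Theorem 1 shows that (ii) implies (i). In a flat model, the list of Lemma 2 in the Appendix is optimal. Its exponent is at most $\Phi_0$, so (i) implies (ii).

By flatness, every pair on $\mathcal S$ with $V_Y=Q_Y$ has $\ell(V)=\ell(Q)=\mathbb E_Q\log|\mathcal S_Y|$, and is therefore admissible. Define
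$$
Q^\circ_X(x)=\frac{P_X(x)Z(x)^m}{K},\qquad Q^\circ_{Y|X}(y|x)=\frac{P_{Y|X}(y|x)\,|\mathcal S_y|^{\rho/m}}{Z(x)}.
$$
Using (1) and expanding the divergences gives
$$
F(Q,V)=\log K-D(Q_X\|Q^\circ_X)-mD(Q_{Y|X}\|Q^\circ_{Y|X}|Q_X)-\rho D(V_{X|Y}\|P_{X|Y}|Q_Y).
$$
Hence $\Phi=\log K$, and the only maximizer is $Q=Q^\circ$, $V=Q^\circ_YP_{X|Y}$. So (ii) holds exactly when $Q^\circ_{X|Y}=P_{X|Y}$. This is (iii), because $Q^\circ_{X|Y}(x|y)\propto P_{X|Y}(x|y)Z(x)^{m-1}$ for each $y$. ∎

For uniform bits observed through a binary erasure channel with erasure probability $\epsilon$, the function $Z$ is constant. The exponent is therefore $m\log_2(1-\epsilon+\epsilon2^{\rho/m})$ under every rule, in agreement with [1, Theorem 4]. In the next example, the dependence on the rule can be checked directly.

**Toy Example:** Let $(X,Y)$ be uniform on $\{(0,0),(0,1),(1,1)\}$, and let $m=\rho=2$. The model is flat, with $Z(0)=3/2$ and $Z(1)=2$, so $\Phi=\log(17/6)$. Let both agents break ties in favor of candidates with more ones. Their lists are then in nonincreasing order of the product distribution $U(\mathbf x|\mathbf y)$ given by $U(0|0)=1$ and $U(1|1)=13/25$. Hence $G_i(\mathbf x|\mathbf y)\le1/U(\mathbf x|\mathbf y)$, and
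$$
M_n\le\mathbb E[R_1R_2]\le\left[\frac23\Big(\frac{37}{24}\Big)^2+\frac13\Big(\frac{25}{13}\Big)^2\right]^n<2.82^n.
$$
Since $2.82<17/6$, formula (4) fails for this rule.

**Remark 1.** The argument of case (b) bounds the exponent of arbitrary lists from below by $\Phi_0$, and Lemma 2 attains this value. Thus, for every source and channel, $\Phi_0$ is the best exponent for agents who agree on their lists before seeing the side-information. This is the quantity asked about in [1, Remark 1].

## Appendix: Additional Lemmas

The first lemma is standard, and is the only one used in Theorem 1.

**Lemma 1.** *Let $(\mathbf X',\mathbf Y)$ be i.i.d. from $V$, and let $h<H_V(X|Y)$. For any sequence of guessing functions, $\Pr\{G(\mathbf X'|\mathbf Y)\le\exp(nh)\}\to0$.*

*Proof.* Choose $h'$ with $h<h'<H_V(X|Y)$. For each $\mathbf y$, at most $\exp(nh)$ candidates have position at most $\exp(nh)$. Therefore
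$$
\Pr\{G(\mathbf X'|\mathbf Y)\le\exp(nh)\}\le\Pr\Big\{\prod_tV_{X|Y}(X'_t|Y_t)>\exp(-nh')\Big\}+\exp(nh-nh').
$$
Both terms tend to zero, the first by the law of large numbers. ∎

The second lemma is used only in Section III-B. It concerns the universal list of [4].

**Lemma 2.** *Let each agent first list the candidates of positive posterior probability, in nondecreasing order of their empirical conditional entropy $\hat H(\mathbf x|\mathbf y)$, and then the other candidates. Then*
$$
\log M_n\le n\Phi_0+\rho|\mathcal X||\mathcal Y|\log(n+1).
$$

*Proof.* There are at most $(n+1)^{|\mathcal X||\mathcal Y|}$ joint types. For a given $\mathbf y$, at most $\exp(nH_V(X|Y))$ sequences have joint type $V$ with it [15, Lemmas 2.2 and 2.5]. Hence
$$
\log R_i\le n\hat H(\mathbf X|\mathbf Y_{(i)})+|\mathcal X||\mathcal Y|\log(n+1).
$$
Define $\mu^*$, $I$ and $Q$ as in the upper bound of Theorem 1. The joint type of $(\mathbf X,\mathbf Y_{(I)})$ has mean $Q$, so concavity of conditional entropy gives $\mathbb E[\hat H(\mathbf X|\mathbf Y_{(I)})]\le H_Q(X|Y)$. The claim follows from $\min_iR_i\le R_I$ together with (5) and (7), which hold for arbitrary lists. ∎
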